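# The Price of Trusting the History Model in Domain Incremental Learning: Theory and Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Distillation methods for domain incremental learning let the previous model stand in for the labels of past domains. The unified bound of Shi and Wang justifies one such step and treats the error of that model as a constant. We ask how this constant grows over a sequence of domains, and whether any learner can control it. To isolate the question, we give the learner free access to all past inputs, so that only labels are lost. Minimizing the unified bound with distillation weight $a$ then has worst-case error exactly $\sum_{j=0}^{T-1}(2a)^j$ times that of joint training after $T$ domains. Our main result is that the best factor achievable with a $d$-bit model and $m$ exemplars is $1+\tilde\Theta(\sqrt{d/m}+d/m)$, uniformly in $T$. The lower bound shows that slight label noise in one domain forces catastrophic forgetting, even when all later domains are noise-free. The upper bound comes from a learner that stores only its own mistakes. No number of randomly sampled exemplars brings the factor below $\Omega(d/\log d)$.

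## 1 Introduction

A domain incremental learner meets domains one at a time. After domain $t$, it should hold a model $H_t\in\mathcal H$ whose total error is close to that of joint training:
$$L_t(h)=\sum_{i=1}^t\epsilon_i(h),\qquad L_t^*=\min_{h\in\mathcal H}L_t(h).$$
Since little past data can be kept, many methods use the history model $H_{t-1}$ as a teacher [2, 3, 4]. Shi and Wang [1] unified distillation and replay in one bound, whose distillation terms rest on the inequality
$$\epsilon_i(h)\le\epsilon_i(h,H_{t-1})+\epsilon_i(H_{t-1}).\tag{1}$$

The last term of (1) is constant during step $t$, so it plays no part in training the model. It is, however, the result of all earlier steps. Each mistake of the teacher becomes a label for the student, which is the next teacher. A one-step bound does not say what this costs in the end.

We study this cost in the setting most favorable to distillation. The learner knows every past *input* distribution, as it would with a perfect generator. If some hypothesis fits all domains exactly, distillation then loses nothing and needs no exemplars. We show that this property is unstable under small errors, for every learner, and we determine how much memory restores it. We make three contributions.

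- We compute the exact worst-case ratio $L_T(H_T)/L_T^*$ of minimizing the unified bound. It is bounded for distillation weight below $1/2$, linear at $1/2$, and exponential above.
- We prove a lower bound for all learners. Noise of rate $\eta$ in the first domain forces forgetting unless the learner has $\Omega(\eta d)$ bits beyond its $d$-bit model.
- We give an algorithm with ratio at most $1+4\sqrt{d/m}+3d/m$ for any number of domains. The excess over $1$ is optimal up to a constant for $d\le m\le2^{d/4}$, and up to a factor $O(\log(2+d/m))$ for $m<d$.

## 2 Related Work

**Memory in Continual Learning.** Knoblauch et al. [5] showed that exact continual learning needs perfect memory; see also [7, 8] for recent work on memory requirements. Chen, Papadimitriou and Peng [6] proved that continual PAC learning needs memory linear in the number of tasks, even for realizable tasks. The difficulty in their instances comes from losing past inputs. In our setting a realizable sequence needs only the model, so those instances give no lower bound. To our knowledge, the cost of losing only the labels has not been determined before. Learners that carry one hypothesis and a few examples go back to inductive inference [9].

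**Compounding of Pseudo-Labels.** The closest precedent for Theorem 3.2 is due to Kumar, Ma and Liang [10]. They showed that the error of self-training on gradually shifting unlabeled domains can grow exponentially. Their lower bound concerns that algorithm. Here every new domain is fully labeled, and the main lower bound covers all algorithms.

**Techniques.** Our lower bound truncates large posterior probabilities, as in Raz's time-space bounds [11], and is guided by the picture of quantization with side information [12]. Our algorithm combines three older ideas. A small enough sample is likely to be noise-free (Kearns and Li [13]). It can suffice to store misclassified examples (Hart [14]). Poisson arrival times estimate a mean with a relative error whose law does not depend on that mean (Cohen [15], Huber [16]).

## 3 Theory: How the Error of the History Model Compounds

We first analyze the unified bound, then prove lower bounds for arbitrary learners, and finally state the optimal ratio. **Proofs are in Appendix A.**

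**Problem Setting and Notation.** Domain $i$ consists of an input distribution $\mathcal D_i$ and a binary labeling function $f_i$ on its support. Write $\epsilon_i(h,h')=\Pr_{x\sim\mathcal D_i}[h(x)\ne h'(x)]$ and $\epsilon_i(h)=\epsilon_i(h,f_i)$. We assume $|\mathcal H|\le2^d$ for an integer $d\ge1$, so a model occupies $d$ bits. Without such a limit, data could be hidden in the digits of a real weight.

**Definition 3.1 (Learner and Ratio).** An *$m$-exemplar learner* draws a random seed once. At time $t$ it sees the seed, the distributions $\mathcal D_1,\dots,\mathcal D_t$, the current labels $f_t$, and its previous output $(H_{t-1},M_{t-1})$. It outputs $H_t\in\mathcal H$ and a set $M_t$ of at most $m$ exemplars $(i,x,y)$, where $i\le t$, $x$ lies in the support of $\mathcal D_i$, and $y$ is a label.

Its *ratio* is the least $R$ such that $\mathbb E L_t(H_t)\le R\,L_t^*$ for every fixed sequence of domains and every $t$. Let $R^*(d,m)$ be the best achievable ratio, in the worst case over classes with $|\mathcal H|\le2^d$.

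### 3.1 The Exact Ratio of the Unified Bound

The bound of [1] gives weights $\gamma_i$, $\alpha_i$ and $\beta_i$ to replay, distillation on past inputs, and distillation on current inputs. With unlimited data, its $\beta$-term is never smaller than its $\alpha$-term. We therefore take $\beta_i=0$, $\alpha_i=a_t\in[0,1]$ and $\gamma_i=1-a_t$ at step $t$. The bound becomes
$$J_t(h)=\epsilon_t(h)+\sum_{i<t}\Big[(1-a_t)\,\epsilon_i(h)+a_t\,\epsilon_i(h,H_{t-1})+a_t\,\epsilon_i(H_{t-1})\Big].$$

**Theorem 3.2 (Exact Ratio).** *Let $H_t$ minimize $J_t$ over $\mathcal H$. Put $r_1=1$ and $r_t=1+2a_tr_{t-1}$. Then $L_T(H_T)\le r_TL_T^*$. If $(a_t)$ is nondecreasing, $r_T$ cannot be replaced by a smaller number, even for two hypotheses and any tie-breaking rule.*

For the coefficients that [1] assigns to four known methods, this gives the following values for $T\ge2$.

| Coefficients of | $a_t$ | Worst-case ratio at time $T$ |
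|---|---|---|
| ER | $0$ | $1$ |
| DER++ | $1/2$ | $T$ |
| CLS-ER | $(t-2)/(t-1)$ | $(2^T-T-1)/(T-1)$ |
| iCaRL | $1$ | $2^T-1$ |

A constant weight $a<1/2$ gives ratio at most $1/(1-2a)$, so the DER++ coefficients lie exactly at the transition. But $J_t$ uses all past labels whenever $a_t<1$. A learner that has discarded them is left with the last row.

### 3.2 Lower Bounds for All Learners

The next theorem allows more than Definition 3.1. A *$B$-bit learner* carries an arbitrary state with at most $2^B$ values in place of $(H_t,M_t)$. Its predictor $H_t$ may be any function determined by the state, the seed and $\mathcal D_1,\dots,\mathcal D_t$. It need not lie in $\mathcal H$.

**Theorem 3.3 (Slight Noise Forces Forgetting).** *Let $d\ge2$, $b\ge0$, $0<\eta\le1/2$ and $0<\zeta\le1/4$. Suppose that*
$$\ell:=\lfloor\eta\zeta^2d\rfloor\ \ge\ b+8\log_2d .$$
*There are a class of $2^d$ hypotheses, a random target $h_W$ in it, and a random sequence of $T\le1+d/\ell$ domains with the following properties. The first domain carries the labels of $h_W$, each flipped independently with probability $\eta$. All other domains carry the exact labels of $h_W$. For every $(d+b)$-bit learner, with probability at least $1-3/d$, one of the following holds:*

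*(a) $\epsilon_i(H_t)\ge1/8$ for some $2\le i\le t\le T$;*

*(b) $\epsilon_1(H_T,h_W)>1/2-\zeta$.*

A learner that keeps up with the clean domains is thus driven close to chance on the first one. For fixed $\eta$ and $\zeta$, this takes a bounded number of domains.

The mechanism is as follows. Each clean domain reveals a few random bits about $W$. To record them, the learner must merge states that differ in what they know about the first domain. This would be harmless if the new bits helped to correct the noise. We show that each state stays compatible with so many targets that they do not.

**Corollary 3.4 (Small and Random Memories).**

*(i) For $1\le m\le d$,*
$$R^*(d,m)\ge\frac{d}{2304\,m\log_2(100d/m)}.$$

*(ii) Let $d\ge2$. Suppose a learner carries only its model, and can also read $m$ i.i.d. labeled samples from each domain seen so far. On some class of size $2^d$, its ratio is at least $d/(512\lceil8\log_2d\rceil)$, for every finite $m$.*

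Part (ii) concerns the i.i.d. memory bank assumed in [1]. Such a memory gives additive guarantees, but it can miss the rare examples on which a multiplicative guarantee depends.

For large memories, two domains already give the right lower bound.

**Lemma 3.5 (Large Memories).** *If $d\ge36$ and $1\le m\le2^{d/4}$, then $R^*(d,m)\ge1+\frac1{64}\sqrt{d/\max(m,d)}$.*

### 3.3 The Optimal Ratio

These lower bounds and the algorithm of Section 4 give our main result.

**Theorem 3.6 (Optimal Ratio).** *There is a universal $c>0$ such that, for $d\ge36$ and $1\le m\le2^{d/4}$,*
$$c\left(\sqrt{\frac dm}+\frac{d/m}{\log(2+d/m)}\right)\ \le\ R^*(d,m)-1\ \le\ 4\sqrt{\frac dm}+\frac{3d}m .$$

Within this range, ratio $1+\varepsilon$ for small $\varepsilon$ takes $\Theta(d/\varepsilon^2)$ exemplars in total. This number depends neither on the number of domains nor on how small $L_t^*$ is.

## 4 Method: Replaying the Exceptions

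A model and a list of its mistakes on a sample determine every label of that sample. Our learner uses this fact on the longest sample for which the list has at most $m$ entries.

### 4.1 The Algorithm

For each domain $i$, the seed generates an independent rate-one Poisson process on $(0,\infty)$. Each arrival is marked with an independent input $x\sim\mathcal D_i$. We call $(i,x)$ an *anchor* and its arrival time its *rank*. The same anchors are regenerated at every step.

Fix $N\in(0,\infty]$. Only anchors of rank below $N$ are used, so each domain supplies $N$ samples in expectation. Order the anchors of domains $1,\dots,t$ by rank. Let $S_t(h)$ be the rank of the $(m+1)$-st anchor that $h$ misclassifies, or $\infty$ if there is none. Define
$$\tau_t(h)=\min\{N,S_t(h)\},\qquad\tau_t^*=\max_{h\in\mathcal H}\tau_t(h).$$

**Algorithm 1 (Exception Replay, step $t$).**

1. Label the anchors of domain $t$ by $f_t$.
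2. Label each earlier anchor $(i,x)$ by $y$ if $(i,x,y)\in M_{t-1}$, and by $H_{t-1}(x)$ otherwise.
3. Let $\tilde\tau_t$ be the score $\tau_t$ computed with these labels. Choose $H_t\in\arg\max_{h\in\mathcal H}\tilde\tau_t(h)$.
4. Store in $M_t$, with their assigned labels, the anchors of rank below $\tilde\tau_t(H_t)$ on which $H_t$ disagrees with the assigned label.

Step 4 stores at most $m$ exemplars by the definition of the score.

### 4.2 Why Errors Do Not Compound

**Lemma 4.1 (Exactness).** *Almost surely, for every $t$, the model $H_t$ maximizes the true score $\tau_t$. Moreover, $M_t$ consists of the true mistakes of $H_t$ of rank below $\tau_t^*$, with their true labels.*

The sequential learner therefore solves an optimization problem over all domains exactly. The reason is that $\tau_t^*$ can only decrease, so a lost label is never needed again.

**Theorem 4.2 (Guarantee).** *For $m\ge1$, every sequence of domains and every $t$,*
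$$\mathbb E L_t(H_t)\le\big(\sqrt{m+1}+\sqrt{d+1}\big)^2\left(\frac{L_t^*}m+\frac1N\right).$$
*For $m=0$ and each $t$, with probability at least $1-2\delta$,*
$$L_t(H_t)\le\big(d+\ln(1/\delta)\big)\left(\frac{L_t^*}\delta+\frac1N\right).$$

Even without exemplars, the factor $2^T-1$ of Theorem 3.2 can thus be replaced by $O(d)$ with constant probability.

## 5 Conclusion

The history model can replace past labels when the data are exactly realizable, but slight noise breaks this for every learner. With $m$ well-chosen exemplars, the optimal loss against joint training is a factor $1+\tilde\Theta(\sqrt{d/m}+d/m)$.

The analysis has limitations. It concerns the 0-1 loss and worst-case classes, and the hard instances are artificial. Algorithm 1 is not charged for regenerating past inputs or for its optimization step. Two questions remain open: whether the logarithm in Theorem 3.6 is needed, and what the optimal ratio is for short sequences with $T\ll d/m$.

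## Appendix A: Proofs

We begin with three auxiliary lemmas and then prove the results in order. The first two lemmas are known. The third is the core of the lower bound.

Let $V=\{0,1\}^d$ with $d\ge2$. Let $W$ be uniform on $V$, and obtain $Y$ by flipping each bit of $W$ independently with probability $\eta\in(0,1/2]$. For $B\subseteq V$, put $g_B(w)=\Pr[Y\in B\mid W=w]$.

**Lemma A.1 (Small Sets Are Unstable Under Noise).** $\sum_wg_B(w)^2\le|B|\,(|B|/2^d)^{2\eta}$.

*Proof.* Put $\rho=1-2\eta$, so that $g_B=T_\rho\mathbf 1_B$ for the noise operator $T_\rho$. The hypercontractive inequality $\|T_\rho f\|_2\le\|f\|_{1+\rho^2}$ for the uniform measure [17, Chapter 9] gives
$$2^{-d}\sum_wg_B(w)^2\le(|B|/2^d)^{2/(1+\rho^2)}.$$
Finally, $\frac2{1+\rho^2}-1=(1-\rho)\frac{1+\rho}{1+\rho^2}\ge2\eta$. ∎

**Lemma A.2 (Contraction with an Offset [18]).** *Let $\xi_w$ be independent uniform signs and let each $\phi_w$ be 1-Lipschitz. For real numbers $x_w(B)$ and $o(B)$, with $B$ ranging over a finite set,*
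$$\mathbb E\max_B\Big[\sum_w\xi_w\phi_w(x_w(B))+o(B)\Big]\le\mathbb E\max_B\Big[\sum_w\xi_wx_w(B)+o(B)\Big].$$

*Proof.* Condition on all signs except $\xi_w$ and absorb their terms into $o$. The left side becomes
$$\tfrac12\max_{B,B'}\big[\phi_w(x_w(B))-\phi_w(x_w(B'))+o(B)+o(B')\big].$$
Bound the difference by $|x_w(B)-x_w(B')|$, and drop the absolute value by symmetry in $B,B'$. This removes $\phi_w$. Repeat for each $w$. ∎

Let $s<d$, and let $\chi_1,\dots,\chi_s:V\to\{0,1\}$ be independent uniformly random functions, independent of $(W,Y)$. We use two laws for bits $c_1,\dots,c_s$. Under $\mathbb P$, we have $c_j=\chi_j(W)$. Under $\mathbb Q$, the bits are independent, uniform and independent of $\chi$. Write $\mathcal F_j=(\chi_{\le j},c_{\le j})$.

**Lemma A.3 (Adaptive Merging Does Not Reveal the Target).** *For $0\le j\le s$, let $\mathcal P_j$ be a partition of $V$ determined by $\mathcal F_j$. Suppose each cell of $\mathcal P_{j+1}$ is a union of cells of $\mathcal P_j$, and that*
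$$\mathbb E_{\mathbb Q}|\mathcal P_j|\le\Lambda2^{d-j}\ \text{ for all } j,\qquad 2\eta(d-s)\ge\log_2\Lambda+16\log_2d .$$
*For each $B\in\mathcal P_s$, let $U(B)\subseteq V$ be a set of at most $d^2$ points, determined by $B$ and $\mathcal F_s$. If $B_Y\in\mathcal P_s$ is the cell containing $Y$, then $\mathbb P[W\in U(B_Y)]\le2/d$.*

*Proof.* All expectations are under $\mathbb Q$. Put $\theta=d^{-7}$. Let $\xi_j(w)=1$ if $\chi_j(w)=c_j$, and $\xi_j(w)=-1$ otherwise. Given $\mathcal F_{j-1}$, these are independent uniform signs. Hence
$$\nu_j(w)=\prod_{i=1}^{j}(1+\xi_i(w))\in\{0,2^j\}$$
is a martingale with $\nu_0=1$. Summing over the values of $W$ and $c$ gives
$$\mathbb P[W\in U(B_Y)]=2^{-d}\,\mathbb E\sum_{B\in\mathcal P_s}\sum_{w\in U(B)}\nu_s(w)g_B(w).\tag{2}$$

*Step 1: truncation.* Set $g^{-1}_B=g_B$; superscripts on $g$ index steps. For a cell $C\in\mathcal P_j$, define
$$g^j_C(w)=\min\{g_C^{j-1}(w),\ \theta2^{-j}|C|\}.$$
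Extend $g^j$ additively to unions of cells of $\mathcal P_j$. Then $0\le g_B^j\le g_B^{j-1}$ for all such unions.

In (2), write $g_B=g_B^s+\sum_{j=0}^s(g_B^{j-1}-g_B^j)$. Since $\nu_sg_B^s\le\theta|B|$, the first term contributes at most $d^2\theta$. In the other terms, extend the sum to all $w\in V$. After summing over $B$, the $j$-th difference is $g_V^{j-1}-g_V^j$. It is determined by $\mathcal F_j$, so $\nu_s$ may be replaced by $\nu_j$. Thus
$$\mathbb P[W\in U(B_Y)]\le d^2\theta+\sum_{j=0}^se_j,\tag{3}$$
where
$$e_j=2^{-d}\,\mathbb E\sum_{B\in\mathcal P_j}\sum_w\nu_j(w)\big(g_B^{j-1}(w)-\theta2^{-j}|B|\big)_+ .$$
Fix $j$. For $0\le i\le j$, put
$$A_i=\sum_{B\in\mathcal P_j}\sum_w\nu_i(w)\big(g_B^{i-1}(w)-\theta2^{-j}|B|\big)_+ ,$$
so that $e_j=2^{-d}\mathbb EA_j$. We bound $A_0$ and then the increments.

*Step 2: the initial term.* Since $g_B\le1$, a cell contributes to $A_0$ only if $|B|<2^j/\theta$. By the inequality $(x-a)_+\le x^2/(4a)$ and Lemma A.1, such a cell contributes at most
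$$\frac{2^j}{4\theta}\Big(\frac{|B|}{2^d}\Big)^{2\eta}\le\frac{2^j}{4\theta^2}\,2^{-2\eta(d-j)}.$$
The hypotheses therefore give
$$2^{-d}\mathbb EA_0\le\frac{\Lambda}{4\theta^2}\,2^{-2\eta(d-s)}\le\frac1{4d^2}.\tag{4}$$

*Step 3: the increments.* Fix $i<j$. For a union $B$ of cells of $\mathcal P_i$ and an integer $1\le n\le2^d$, define
$$p_B(w)=\nu_i(w)g_B^i(w),\qquad v(B)=\sum_{C\in\mathcal P_i,\ C\subseteq B}\|p_C\|,$$
$$F(B,n)=\sum_w\xi_{i+1}(w)\big(p_B(w)-\nu_i(w)\theta2^{-j}n\big)_+ .$$
Here $\|\cdot\|$ is the unnormalized Euclidean norm. From $\nu_{i+1}=\nu_i(1+\xi_{i+1})$ and $g_B^i\le g_B^{i-1}$ we get
$$A_{i+1}\le A_i+\sum_{B\in\mathcal P_j}F(B,|B|).$$

The cells of $\mathcal P_j$ may depend on $\xi_{i+1}$, so we need a bound that is uniform in $B$. Put $\lambda=2\sqrt d$ and
$$Z_n=\max_B\,[F(B,n)-\lambda v(B)],$$
where $B$ ranges over all unions of cells of $\mathcal P_i$. The empty union shows that $Z_n\ge0$. Since $v$ is additive and $|\mathcal P_j|\le2^d$,
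$$A_{i+1}\le A_i+\lambda v(V)+2^d\sum_{n=1}^{2^d}Z_n.\tag{5}$$

Condition on $\mathcal F_i$ and apply Lemma A.2 to $Z_n$. The resulting expression is additive over cells, so its maximum is the sum of the positive parts. Hoeffding's inequality then gives
$$\mathbb E[Z_n\mid\mathcal F_i]\le\sum_{C\in\mathcal P_i}\mathbb E\big[(\langle\xi_{i+1},p_C\rangle-\lambda\|p_C\|)_+\mid\mathcal F_i\big]\le v(V)\int_\lambda^\infty e^{-x^2/2}dx\le v(V)e^{-2d}.$$
As $4^de^{-2d}\le1$, (5) yields $\mathbb EA_{i+1}\le\mathbb EA_i+3\sqrt d\,\mathbb Ev(V)$.

By truncation, $p_C(w)\le\theta|C|$ for $C\in\mathcal P_i$. Hence
$$\|p_C\|\le\Big(\theta|C|\sum_wp_C(w)\Big)^{1/2}\le\frac{\sqrt\theta}2\Big(|C|+\sum_wp_C(w)\Big).$$
Since $\sum_Cp_C(w)\le\nu_i(w)$ and $\mathbb E\nu_i(w)=1$, we get $\mathbb Ev(V)\le\sqrt\theta\,2^d$. So each step increases $2^{-d}\mathbb EA_i$ by at most $3\sqrt{d\theta}=3d^{-3}$.

*Step 4: summation.* With (4), we have $e_j\le1/(4d^2)+3jd^{-3}$. Since $s<d$, the right side of (3) is at most $d^{-5}+\frac1{4d}+\frac3{2d}\le\frac2d$. ∎

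### Proof of Theorem 3.2

Let $h^*$ minimize $L_t$. By (1), $L_t\le J_t$. The triangle inequality also gives $\epsilon_i(h^*,H_{t-1})\le\epsilon_i(h^*)+\epsilon_i(H_{t-1})$. Hence
$$L_t(H_t)\le J_t(H_t)\le J_t(h^*)\le L_t^*+2a_tL_{t-1}(H_{t-1}).$$
The upper bound follows by induction, since $L_{t-1}^*\le L_t^*$.

If $(a_t)$ is nondecreasing, then so is $(r_t)$, by induction. Take three inputs $x_0,x_1,x_2$ with fixed labels. Let $\mathcal H=\{h_1,h_2\}$, where $h_k$ errs only on $x_k$. Fix $0<u'<u\le1/(1+r_T)$. Domain 1 puts mass $u'$ on $x_1$ and $u$ on $x_2$. Domain $t\ge2$ puts mass $u'(r_t-r_{t-1})$ on $x_1$. All remaining mass is on $x_0$.

Then $L_t(h_1)=u'r_t$ and $L_t(h_2)=u$, so $H_1=h_1$. If $H_{t-1}=h_1$, then
$$J_t(h_2)=u+2a_tu'r_{t-1}>u'r_t=J_t(h_1),$$
so $H_t=h_1$. The ratio at time $T$ is at least $r_Tu'/u$. Let $u'\uparrow u$. ∎

### Proof of Theorem 3.3

*The class.* An input is a pair $(n,\phi)$, where $n$ is an integer tag and $\phi:V\to\{0,1\}$. For $w\in V$, let $h_w(n,\phi)=\phi(w)$. The tags make all the inputs below distinct.

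*Parameters.* Let $s$ be the least multiple of $\ell$ with $s\ge(1-2\zeta^2)d$, and let $T=1+s/\ell$. Since $\ell\le\zeta^2d/2$, we have $d-s\ge\frac32\zeta^2d>0$. Therefore
$$2\eta(d-s)\ge3\ell\ge(b+\ell)+16\log_2d.\tag{6}$$
Fix a code $E:\{0,1\}^\ell\to\{0,1\}^{16\ell}$ with relative distance at least $1/4$. The greedy construction provides one, because a ball of relative radius $1/4$ covers at most an $e^{-2\ell}$ fraction of the space.

*The domains.* Domain 1 is uniform on $d$ inputs on which each $h_w$ predicts the vector $w$. Its labels are $Y$.

Split $\chi_1,\dots,\chi_s$ into consecutive blocks $\chi^{(2)},\dots,\chi^{(T)}$ of length $\ell$, and split $c$ in the same way. Domain $t\ge2$ is uniform on $16\ell$ inputs on which each $h_w$ predicts $E(\chi^{(t)}(w))$. Its labels are $E(c^{(t)})$. Under $\mathbb P$, these are the labels of $h_W$.

*The partitions.* Fix the learner's seed. For $j=(t-1)\ell$, the value of $\mathcal F_j$ determines domains $2,\dots,t$. For each $y\in V$, run the learner up to time $t$ with labels $y$ on domain 1. Put all $y$ for which (a) has occurred by time $t$ into one *failed* cell. Partition the other $y$ by the state at time $t$. This defines $\mathcal P_j$. For other $j$, set $\mathcal P_j=\mathcal P_{\ell\lfloor j/\ell\rfloor}$.

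Equal states have equal futures, and failure is permanent. So cells can only merge as $j$ grows.

To count cells, let $j=(t-1)\ell$ and fix $\chi$. Each state at time $t$ determines a predictor, which does not otherwise depend on $c$. By the distance of the code, this predictor has error below $1/8$ on all of domains $2,\dots,t$ for at most one value of $c_{\le j}$. Under $\mathbb Q$, that value has probability $2^{-j}$. Thus
$$\mathbb E_{\mathbb Q}|\mathcal P_j|\le1+2^{d+b-j}\le2^{d+b-j+1}.$$
Every $j$ is at most $\ell-1$ above a multiple of $\ell$, so $\mathbb E_{\mathbb Q}|\mathcal P_j|\le2^{b+\ell}2^{d-j}$ for all $j$. By (6), Lemma A.3 applies with $\Lambda=2^{b+\ell}$.

*The lists.* For $z\in V$ and $c\in\{0,1\}^s$, let $K(z,c)$ be the set of $w$ within Hamming distance $(1/2-\zeta)d$ of $z$ such that $\chi_j(w)=c_j$ for all $j$. The ball has at most $2^de^{-2\zeta^2d}\le2^s$ points. For fixed $(z,c)$, the size $|K(z,c)|$ is therefore binomial with mean at most $1$. It exceeds $d^2$ with probability at most $1/(d^2)!$. The hypotheses force $d\ge256$, so a union bound shows that all these sets have size at most $d^2$, except with probability $4^d/(d^2)!\le1/d$.

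For a cell $B\in\mathcal P_s$ that has not failed, let $z$ be the predictions of $H_T$ on domain 1. Put $U(B)=K(z,c)$ if this set has at most $d^2$ points. In all other cases put $U(B)=\emptyset$.

If neither (a) nor (b) holds and all sets $K(z,c)$ have size at most $d^2$, then $W\in U(B_Y)$. So the probability that neither holds is at most $2/d+1/d$. Averaging over the seed completes the proof. ∎

### Proof of Corollary 3.4

We first show that a learner with $H_t\in\mathcal H$, ratio $R<\infty$ and at most $2^{d+b}$ states on the instances below satisfies
$$R\ge\frac d{256\,\ell},\qquad\ell=\lceil b+8\log_2d\rceil.\tag{7}$$
This is trivial if $\ell>d/256$, since $R\ge1$. Otherwise use the instance of Theorem 3.3 with $\zeta=1/4$ and $\eta=16\ell/d\le1/16$.

For a small $\omega>0$, scale the mass of domain 1 by $\omega$ and that of the other domains by $\sqrt\omega$. Put the remaining mass of each domain on a dummy input that every hypothesis labels correctly. A learner for these diluted domains can be simulated on the original ones, so the theorem still applies.

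On the diluted domains, $\mathbb EL_t^*\le\mathbb EL_t(h_W)=\omega\eta$. Hence $\mathbb EL_t(H_t)\le R\omega\eta$ for all $t$. Event (a) implies $L_t(H_t)\ge\sqrt\omega/8$ for some $t$. By Markov's inequality, it has probability at most $8TR\eta\sqrt\omega$. For small $\omega$, event (b) therefore has probability at least $3/4$. The triangle inequality on domain 1 gives
$$R\omega\eta\ge\mathbb EL_T(H_T)\ge\omega\Big(\frac34\cdot\frac14-\eta\Big)\ge\frac\omega8 .$$
So $R\ge d/(128\ell)$, which proves (7).

(i) The supports have total size at most $d+16s+T\le18d$, so there are at most $36d$ possible exemplars. The memory thus has at most $(36ed/m)^m\le2^b$ values, where $b=m\log_2(100d/m)$. This expression increases in $m$ on $[1,d]$, so $b\ge\log_2(100d)$ and $\ell\le9b$. Apply (7).

(ii) For small $\omega$, with probability at least $1/2$, all $mT$ samples are dummy inputs. This event is independent of the seed and of $(W,Y,\chi)$. Conditioned on it, the learner has at most $2^d$ states and ratio at most $2R$ on the diluted instances. Apply the argument for (7) with $b=0$ and with $2R$ in place of $R$. ∎

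### Proof of Lemma 3.5

Let $\mu=\max(m,d)$, and let $k=2^r$ be the least power of two with $k\ge256\mu/d$. Then $k<512\mu/d$ and $r\le9+d/4\le d/2$. Put $q=d-r$ and $n=kq\ge128\mu$.

We use labels $\pm1$. The $2^d$ hypotheses are $h_{j,z}$, with *group* $j\in\mathbb F_2^r$ and $z\in\{\pm1\}^q$.

- Domain 1 is uniform on the $n$ inputs $(a,i)\in\mathbb F_2^r\times[q]$, where $h_{j,z}(a,i)=z_i(-1)^{\langle j,a\rangle}$. Its label vector $y\in\{\pm1\}^n$ is uniformly random.
- Domain 2 is uniform on new inputs $a\in\mathbb F_2^r$, where $h_{j,z}(a)=(-1)^{\langle j,a\rangle}$. Its labels are $(-1)^{\langle J,a\rangle}$, for an independent uniform $J$.

Identify a hypothesis with its predictions on domain 1. Hypotheses from different groups are orthogonal. If $h$ is in group $J$, then $L_2(h)=\frac12(1-\langle h,y\rangle/n)$. Otherwise $L_2(h)\ge\frac12$.

A sum of $k$ independent uniform signs has expected absolute value at least $\sqrt{k/2}$ [19]. Choosing each $z_i$ optimally in group $J$ gives
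$$\mathbb EL_2^*\le\tfrac12(1-x),\qquad x=1/\sqrt{2k}.$$

After domain 1 the learner has at most $K=2^d(2en/m)^m$ states. Since $n\ge128\mu$,
$$\ln K\le\frac{\ln2+\ln(256e)}{128}\,n\le\frac n{16}.$$
Fix the seed. The model $H_2$ is a function of the state $\sigma$ and of $J$. Let $v_{\sigma,J}$ be this model if it lies in group $J$, and the zero vector otherwise. By orthogonality, $v_\sigma=\sum_Jv_{\sigma,J}$ satisfies $\|v_\sigma\|^2\le kn$. The sub-Gaussian maximal inequality gives $\mathbb E\max_\sigma\langle v_\sigma,y\rangle\le\sqrt{2kn\ln K}$. Therefore
$$\mathbb EL_2(H_2)\ge\frac12\left(1-\frac{\sqrt{2kn\ln K}}{kn}\right)\ge\frac12\Big(1-\frac x2\Big).$$
Averaging over the seed, the ratio is at least $\frac{1-x/2}{1-x}\ge1+\frac x2\ge1+\frac1{64}\sqrt{d/\mu}$. ∎

### Proof of Theorem 3.6

Theorem 4.2, proved below, with $N=\infty$ gives
$$R^*-1\le\frac{d+2+2\sqrt{(m+1)(d+1)}}m\le\frac{3d}m+4\sqrt{\frac dm}.$$

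For $m\ge d$, the lower bound follows from Lemma 3.5, since $d/m\le\sqrt{d/m}$. For $m\le d$, that lemma gives $R^*\ge65/64$, and hence $R^*-1\ge R^*/65$. Now apply Corollary 3.4(i), and note that $\sqrt x=O(x/\log(2+x))$ for $x\ge1$. ∎

### Proof of Lemma 4.1

Ranks are almost surely distinct. We use induction on $t$.

First, the labels assigned at step $t$ are correct on all anchors of rank below $\tau_t^*$. This is clear for anchors of domain $t$, which covers the case $t=1$. For earlier domains, note that $\tau_t^*\le\tau_{t-1}^*$, because adding anchors cannot increase a score. By the induction hypothesis, each earlier anchor of rank below $\tau_{t-1}^*$ is either stored with its true label or classified correctly by $H_{t-1}$.

It follows that $\min\{\tilde\tau_t(h),\tau_t^*\}=\min\{\tau_t(h),\tau_t^*\}$ for every $h$. Applying this to a maximizer of $\tau_t$ gives $\tilde\tau_t(H_t)\ge\tau_t^*$. Applying it to $H_t$ then gives $\tau_t(H_t)=\tau_t^*$.

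If $\tau_t^*=N$, all labels in use are correct and the claim about $M_t$ follows. Otherwise $H_t$ has exactly $m$ true mistakes of rank below $\tau_t^*$. These are disagreements with the assigned labels. There are at most $m$ disagreements below $\tilde\tau_t(H_t)$, so step 4 stores exactly these mistakes. ∎

### Proof of Theorem 4.2

Fix $t$ and put $k=m+1$. The mistakes of $h$ form a Poisson process of rate $L_t(h)$. If $L_t(h)>0$, then $G_h=L_t(h)S_t(h)$ has the Gamma law with shape $k$ and scale $1$. Set $G_h=0$ otherwise, and let $X=\max_hG_h$.

Let $h^*$ minimize $L_t$. Lemma 4.1 gives $S_t(H_t)\ge\min\{N,S_t(h^*)\}$, so almost surely
$$L_t(H_t)\le X\left(\frac1N+\frac{L_t^*}{G_{h^*}}\right).\tag{8}$$
The last term is omitted when $L_t^*=0$.

Let $P$ be the law of the anchors, and let $P'$ be any law with $\mathrm{KL}(P'\|P)\le1$. For $0<\lambda<1$, we have $\mathbb E_Pe^{\lambda X}\le2^d(1-\lambda)^{-k}$. The Donsker–Varadhan inequality gives
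$$\lambda\,\mathbb E_{P'}X\le1+\ln\mathbb E_Pe^{\lambda X}\le d+1+k\lambda+\frac{k\lambda^2}{2(1-\lambda)}.$$
Dividing by $\lambda$ and optimizing yields
$$\mathbb E_{P'}X\le k+(d+1)+\sqrt{2k(d+1)}\le\big(\sqrt k+\sqrt{d+1}\big)^2.\tag{9}$$

Let $m\ge1$. Taking $P'=P$ in (9) bounds the first term of (8). For the second, take $dP'/dP=m/G_{h^*}$. This is a probability density, and under it $G_{h^*}$ is Gamma with shape $m$. Therefore
$$\mathrm{KL}(P'\|P)=\ln m-\mathbb E_{P'}\ln G_{h^*}=\ln m-\sum_{i=1}^{m-1}\frac1i+\gamma_E\le\gamma_E<1,$$
where $\gamma_E$ is Euler's constant. Since $\mathbb E_P[X/G_{h^*}]=\mathbb E_{P'}[X]/m$, the first claim follows from (8) and (9).

For $m=0$, each nonzero $G_h$ is a standard exponential variable. So $\Pr[X>d+\ln(1/\delta)]\le\delta$, and $\Pr[G_{h^*}<\delta]\le\delta$ when $L_t^*>0$. The second claim follows from (8). ∎
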